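\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ksc}{\kappa_{\mathrm{sc}}}

\title{Low-precision plus Low-rank Approximation:\\ The Exact Error Exponent and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

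\begin{document}
\maketitle

\begin{abstract}
A weight matrix $W\in\R^{N\times N'}$ is often compressed to $Q+LR$, where $Q$ takes values in a grid of $2B+1$ points and $LR$ has rank $r$. Existing algorithms guarantee an error of order $1/B$. Existing lower bounds decay like a higher power of $B$, and it has been open whether they can be attained. We prove that for almost every $W$ the optimal error on a fixed grid is $B^{-\kappa+o(1)}$, where $\kappa=NN'/((N-r)(N'-r))$. For uniformly random weights our bounds match in all dimensions and ranks, to within $O(\log\log(BNN'))$ bits per weight. When the grid step is also optimized, almost every $W$ attains the exponent in the recent lower bound of Saab, Zhang and Zhang, provided there are at most $NN'/2$ real parameters. The worst case is different: on a fixed grid its exponent is exactly $\kappa_0=n/(n-r)$, where $n=\min\{N,N'\}$, and a simple algorithm attains it. Under the Learning With Errors assumption, we show that for alphabets of polynomial size and $r\le(1-\Omega(1))n$, no efficient algorithm improves on this one by more than $\frac12\log_2n+O(1)$ bits per weight, even on random matrices. For square layers, the optimal exponent is therefore the square of the efficiently achievable one. Conversely, we show that lattice reduction can cross this barrier.
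\end{abstract}

\section{Introduction}

Post-training quantization methods such as GPTQ \cite{gptq} store the weights of a trained network with a few bits each. Part of the lost accuracy can be recovered by adding a low-rank matrix in higher precision \cite{qlora,loftq,caldera}, so that a layer $W$ is replaced by $Q+LR$.

Zhang and Saab \cite{zs} asked how accurate this format can be, and whether the best accuracy can be reached efficiently. For an alphabet of size $2B+1$, their algorithm GPTQ-intrinsic LoRA has an error bound proportional to $B^{-1}$. Their lower bound has an exponent larger than one, which grows with the rank. Saab, Zhang and Zhang \cite{szz} sharpened this exponent, interpreted it as a multiplier on the bit-width, and asked whether algorithms can match their lower bounds. The two sides suggest different scaling laws, and they leave the following question open.
\begin{quote}\itshape
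Does a low-rank correction increase the accuracy bought by each bit of $Q$? If so, by how much, and how much of the increase is available to an efficient algorithm?
\end{quote}

A parameter count shows what is at stake. A rank-$r$ matrix can generically match $W-Q$ on the first $r$ rows and the first $r$ columns, whatever $Q$ contains there. These entries of $Q$ are therefore spare. Spending the bits of the spare rows on the other rows would multiply their precision by $N/(N-r)$. Spending the bits of the spare rows and columns together would multiply it by $NN'/((N-r)(N'-r))$, but this requires solving a nonlinear Diophantine problem. We show that this problem has a solution for almost every $W$, has none for some $W$, and is hard to solve on average under a standard cryptographic assumption.

{\bf Notation.} The weight matrix is $W\in\R^{N\times N'}$, and we write $n=\min\{N,N'\}$, $n'=\max\{N,N'\}$ and $D=NN'$. The rank satisfies $1\le r<n$, and $c=(N-r)(N'-r)$ is the codimension of the set of rank-$r$ matrices. The three exponents in this paper are
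\[
\kappa_0=\frac{n}{n-r},\qquad \kappa=\frac Dc,\qquad \ksc=\frac{D}{c-1}.
\]
The norm $\|\cdot\|_\infty$ is entrywise, and $\dist_r(Z)=\min_{\rank\Lambda\le r}\|Z-\Lambda\|_F$. We write $P_{A^\perp}$ for the projection onto $\mathrm{col}(A)^\perp$, $\{x\}$ for the entrywise fractional part, and $\log_+=\max\{\log,0\}$. A \emph{Haar frame} is a uniformly random matrix with orthonormal columns. The letters $C,C_1$ denote absolute constants.

We normalize the weights to $\|W\|_\infty\le1$, and call $W$ \emph{uniform} if it is uniformly distributed on this cube. For an integer $B\ge2$, the fixed grid is
\[
\A_B=\{k\delta: k\in\Z,\ |k|\le B\},\qquad\delta=2/B .
\]
The optimal root mean square errors with this grid and with a freely scaled grid are
\[
\Err_B(W)=\min_{Q\in\A_B^{N\times N'}}\frac{\dist_r(W-Q)}{\sqrt D},\qquad
\Err_B^{\mathrm{sc}}(W)=\inf_{\substack{s\in\R,\ K\in\Z^{N\times N'}\\ \|K\|_\infty\le B}}\frac{\dist_r(W-sK)}{\sqrt D}.
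\]
Neither definition restricts the size of the low-rank term, and both are invariant under transposition.

{\bf Layer-wise reconstruction.} If the calibration matrix $X$ has $N$ columns and full column rank, then
\begin{equation}\label{eq:layer}
\sigma_{\min}(X)\sqrt D\,\Err_B(W)\le\min_{Q,L,R}\|XW-X(Q+LR)\|_F\le\sigma_{\max}(X)\sqrt D\,\Err_B(W).
\end{equation}
Every exponent below is therefore also the exponent of the layer-wise reconstruction error, for every such $X$. Corollary \ref{cor:X} gives a finer dependence on $X$.

\subsection{Contributions and Roadmap}

\begin{itemize}[leftmargin=*]
\item {\bf The optimal error for typical weights.} Theorem \ref{thm:main} shows that $\Err_B(W)$ behaves like $B^{-\kappa}$, with bounds valid for all $N,N',r$ and $B$. Theorem \ref{thm:scale} shows that free scaling raises the exponent to exactly $\ksc$, the exponent of \cite{szz}, whenever $\ksc\le2$.

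\item {\bf The worst case.} Theorem \ref{thm:worst} shows that the worst-case exponent on a fixed grid is $\kappa_0<\kappa$. The upper bound comes from a change of radix, and the lower bound from a parity obstruction that volume arguments cannot detect.

\item {\bf A computational barrier.} Theorem \ref{thm:hard} shows that, under Learning With Errors (LWE), efficient algorithms are held to the exponent $\kappa_0$ even on uniform matrices, and even if they choose the grid step. For example, for a square layer with $r=n/2$, the known guarantee has exponent $1$, the best efficient algorithm has exponent $2$, and the optimum has exponent $4$.

\item {\bf A converse.} Theorem \ref{thm:lattice} uses lattice reduction to reach the exponent $1+r/N+r/N'$, which agrees with $\kappa$ to first order in $r/n$. Hence some lattice hardness assumption is necessary for the barrier.
\end{itemize}

\section{Related Work}

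{\bf Bounds for quantized layers.} Error bounds for $Q+LR$ were proved for CALDERA \cite{caldera} and for GPTQ-intrinsic LoRA \cite{zs}. The latter has squared error $O(N'\|X-X_r\|_F^2B^{-2})$, where $X_r$ is a best rank-$r$ approximation of $X$. The lower bound of \cite{zs} has exponent $D/(D-r(N+N'+1)-2)$ and assumes a bounded correction. In \cite[Theorem 5.1]{szz} this assumption is removed and the exponent is improved to $\ksc$. Our lower bounds for typical matrices are volume arguments of the same kind; the new part of Section \ref{sec:typical} is that they are attained. WaterSIC \cite{watersic} approaches the rate-distortion limit in a different format, with entropy coding and no low-rank term.

{\bf Arithmetic approximation.} Zhang and Saab \cite[Theorem 3.1]{zs} observed that rank-one matrices are dense modulo one. Theorems \ref{thm:main} and \ref{thm:worst} are sharp quantitative forms of this observation. Gao \cite{gao}, building on work of OpenAI and Nilsson, studies a related problem in which the low-rank term has a prescribed denominator and the integer term is unbounded. Geometric progressions and determinant obstructions at the identity matrix appear there too. Diophantine inequalities with a generic shift are studied for quadratic forms in \cite{gky}.

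{\bf Techniques.} Theorem \ref{thm:main} is proved by soft covering, in the tradition of \cite{wyner}. As in \cite{emm}, we control lattice sums through the densest sublattices. The reverse Minkowski theorem \cite{rsd} and an identity of Furstenberg and Tzkoni \cite{ft} keep the dimensional losses logarithmic. Algorithm \ref{alg:radix} is a relative of beta encoding \cite{cg} and of gadget matrices \cite{mp}. The pseudorandomness of noisy low-rank matrices is the ``lossy'' form of LWE \cite{gkpv}, and lattice assumptions were used for other computational gaps in \cite{vv}. Theorem \ref{thm:lattice} is an integer analogue of minimal realization in control theory \cite{hk}, with a random perturbation step in the spirit of \cite{egv}.

\section{Information Theoretic Limits for Typical Weights}\label{sec:typical}

\begin{theorem}[Optimal Error on a Fixed Grid]\label{thm:main}
Let $\xi\in(0,\frac12]$ and $\beta=C\xi^{-2/n'}\log^3(BD/\xi)$. With probability at least $1-2\xi$, a uniform $W$ satisfies
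\[
\bigl(C\xi^{-1/D}B\bigr)^{-\kappa}\le\Err_B(W)\le(B/\beta)^{-\kappa}.
\]
The upper bound even holds for $\|W-Q-LR\|_\infty$. In particular, in fixed dimensions, almost every $W$ in the cube satisfies $\Err_B(W)=B^{-\kappa+o(1)}$ as $B\to\infty$ through powers of two.
\end{theorem}

\begin{remark}
Multiplying $B$ by $\beta$ costs $\log_2\beta$ bits per weight. For fixed $\xi$, the two bounds therefore differ by $O(\log\log(BD))$ bits, whatever the rank. Up to this overhead, all the bits stored in the $D$ entries of $Q$ act on the $c$ directions that the correction cannot reach.
\end{remark}

The idea is to show that a random matrix very close to rank $r$ is almost uniformly distributed modulo one. Then almost every residue class, and in particular that of $W/\delta$, contains such a matrix.

\subsection{Two Lemmas on Lattices}

For a positive definite $S\in\R^{N\times N}$ and $1\le j\le N$, let
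\[
\Theta(S)=\sum_{k\in\Z^N}e^{-\pi k^\top Sk},\qquad
\Delta_j(S)=\min_{K\in\Z^{N\times j},\ \rank K=j}\det(K^\top SK)^{1/2}.
\]
Thus $\Delta_j(S)$ is the smallest determinant of a rank-$j$ sublattice of $S^{1/2}\Z^N$. The next two lemmas are proved in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:dense}
If $S$ is positive definite and $V\in\R^{N\times j}$ is a Haar frame, then
\begin{equation}\label{eq:ft}
\E\det(V^\top SV)^{-N/2}=\det(S)^{-j/2}.
\end{equation}
If $S$ is random and its law is invariant under orthogonal conjugation, then for every $x>0$,
\begin{equation}\label{eq:tail}
\Pp(\Delta_j(S)\le x)\le6^{Nj}x^N\,\E\det(S)^{-j/2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:theta}
Let $a\ge0$ and $v=200(\log_2N+2)^2+2a$. Then
\[
\Theta(S)\le(1+e^{-a})\max\Bigl\{1,\ \max_{1\le j\le N}\frac{v^j}{\Delta_j(S)}\Bigr\}.
\]
\end{lemma}

\subsection{Low-rank Matrices Modulo One}

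After transposing we may assume $N\le N'$. For $M>0$, $0<\eta\le1$ and a Haar frame $U\in\R^{N\times r}$, put
\[
G_U=M^2\bigl(UU^\top+\eta^2(I-UU^\top)\bigr),\qquad g=\det(G_U)^{1/(2N)}=M\eta^{1-r/N}.
\]
For $u\ge12$, call $U$ \emph{$(\eta,u)$-regular} if $\Delta_j(G_U)\ge(g/u)^j$ for all $j$. This property does not depend on $M$. Since $N\ge2$, \eqref{eq:tail} gives
\begin{equation}\label{eq:regular}
\Pp(U\text{ is not $(\eta,u)$-regular})\le\sum_{j\ge1}(6/u)^{Nj}\le48/u^2\le1/3 .
\end{equation}

Let $\mathcal R$ be a set of frames of probability at least $1/2$. Draw $U$ conditioned on $\mathcal R$, and then draw $Z\in\R^{N\times N'}$ with independent centered Gaussian columns of covariance $G_U/(2\pi)$. The density $f$ of $Z$ modulo one has Fourier coefficients
\[
F_{M,\eta}(K)=\E\bigl[e^{-\pi\tr(K^\top G_UK)}\mid U\in\mathcal R\bigr],\qquad K\in\Z^{N\times N'}.
\]

\begin{proposition}\label{prop:second}
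Suppose every frame in $\mathcal R$ is $(\eta,u)$-regular. With $a,v$ as in Lemma \ref{lem:theta},
\[
\sum_KF_{M,\eta}(K)^2\le(1+e^{-a})^{N'}\Bigl(1+4N'\log_+\Bigl(\frac{uv}{M\eta}\Bigr)\sum_{j=1}^Nj\psi^j\Bigr),
\qquad\psi=\Bigl(\frac{uv}{M\eta^{1/\kappa}}\Bigr)^{N'}.
\]
\end{proposition}

\begin{proof}
Let $U,U'$ be independent Haar frames and $S=G_U+G_{U'}$. Summing over the columns of $K$ separately gives
\[
\sum_KF_{M,\eta}(K)^2=\E\bigl[\Theta(S)^{N'}\mid U,U'\in\mathcal R\bigr].
\]
We first work without the conditioning, so that the law of $S$ is orthogonally invariant. Since $S\succeq G_U+M^2U'U'^\top$,
\[
\det S\ge\det(G_U)\det(I_r+M^2U'^\top G_U^{-1}U')\ge g^{2N}\det(U'^\top M^2G_U^{-1}U').
\]
We have $\det(M^2G_U^{-1})=\eta^{-2(N-r)}$. Put $h=\eta^{r(N-r)/N}$. Applying \eqref{eq:ft} to $U'$ gives $\E\det(S)^{-N/2}\le(hg^{-N})^N$. By Jensen's inequality,
\[
\E\det(S)^{-j/2}\le(hg^{-N})^j\qquad(1\le j\le N).
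\]

Let $Y_j=v^j/\Delta_j(S)$ and $y=uv/g$. By \eqref{eq:tail} and $u\ge6$,
\[
\Pp(Y_j\ge s)\le(hy^N)^js^{-N}\qquad(s>0).
\]
If $U\in\mathcal R$, then $Y_j\le y^j$, because $S\succeq G_U$. For $y>1$ this yields
\[
\E\bigl[(Y_j^{N'}-1)_+\mathbf 1_{U\in\mathcal R}\bigr]\le N'(hy^N)^j\int_1^{y^j}s^{N'-N-1}\,ds\le N'j\,(hy^{N'})^j\log y,
\]
and for $y\le1$ the left side is zero. Moreover $y\le uv/(M\eta)$, and
\[
hy^{N'}=(uv/M)^{N'}\eta^{-(N-r)(N'-r)/N}=\psi .
\]
Lemma \ref{lem:theta} gives $\Theta(S)^{N'}\le(1+e^{-a})^{N'}\bigl(1+\sum_j(Y_j^{N'}-1)_+\bigr)$. Taking the conditional expectation, and using $\Pp(U,U'\in\mathcal R)\ge1/4$, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} If $B\le\beta$, take $Q=LR=0$. Otherwise set
\[
\ell=\log(BD/\xi),\qquad M=\frac{B}{2\sqrt\ell},\qquad\eta=(B/\beta)^{-\kappa},\qquad u=12,\qquad a=2\ell,
\]
and let $\mathcal R$ consist of all $(\eta,u)$-regular frames. Then $v\le C_1\ell^2$ and $M\eta^{1/\kappa}=\beta/(2\sqrt\ell)$. Since $N'\ge2$,
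\[
\psi\le(24C_1/C)^{N'}\xi^2/\ell .
\]
For large $C$ we have $\psi\le1/2$. Hence $\sum_jj\psi^j\le4\psi$ and $uv\le M$, so the logarithm in Proposition \ref{prop:second} is at most $\log(1/\eta)\le N'^2\ell$. Also $N'e^{-a}\le\xi^2/32$. By Parseval's identity, for a large enough absolute constant $C$,
\[
\int f^2\le e^{\xi^2/32}\bigl(1+16N'^3(24C_1/C)^{N'}\xi^2\bigr)\le1+\xi^2 .
\]
Thus $Z$ modulo one is within total variation distance $\xi/2$ of the uniform distribution.

Given $U$, the entries of $Z$ and of $\eta^{-1}(I-UU^\top)Z$ are Gaussian with variance at most $M^2/(2\pi)$. Except with probability $4De^{-\pi\ell}\le\xi/2$, all of them are at most $M\sqrt\ell=B/2$ in absolute value. In that case $Z$ belongs to
\[
\mathcal Z=\bigl\{Z:\ \|Z\|_\infty\le B/2,\ \ \|Z-\Lambda\|_\infty\le\eta B/2\text{ for some }\Lambda\text{ with }\rank\Lambda\le r\bigr\}.
\]
The image of $\mathcal Z$ modulo one therefore has measure at least $1-\xi$. The matrix $W/\delta$ is uniform on $[-B/2,B/2]^{N\times N'}$, and hence uniform modulo one. So with probability at least $1-\xi$ we have $W/\delta=K+Z$ with $K$ integral and $Z\in\mathcal Z$. Then $\|K\|_\infty\le B$ and $\|W-\delta K-\delta\Lambda\|_\infty\le\eta$.

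\emph{Lower bound.} Now let $\eta\in(0,1]$ be arbitrary. The rank-$r$ orthogonal projections of $\R^N$ have an $\eta$-net in operator norm of size at most $(C_1/\eta)^{r(N-r)}$ \cite{szarek}. Suppose $Z=W-Q$ has $\dist_r(Z)\le\eta\sqrt D$. Since $\|Z\|_F\le3\sqrt D$, some $P$ in the net satisfies $\|(I-P)Z\|_F\le4\eta\sqrt D$. The map $Z\mapsto PZ+\eta^{-1}(I-P)Z$ has determinant $\eta^{-(N-r)N'}$. It sends all such $Z$ into the ball of radius $5\sqrt D$, whose volume is at most $(5\sqrt{2\pi e})^D$. Summing over $P$ and $Q$ gives
\[
\Pp(\Err_B(W)\le\eta)\le(CB)^D\eta^{c},
\]
which equals $\xi$ at the stated threshold.

The last assertion follows from the Borel--Cantelli lemma with $B=2^b$ and $\xi=b^{-2}$.
\end{proof}

\subsection{Calibration Data and Free Scaling}

The improved exponent is compatible with the main feature of GPTQ-intrinsic LoRA, which is that the top $r$ singular values of $X$ do not enter the bound.

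\begin{corollary}\label{cor:X}
Let $X$ be any calibration matrix, let $\xi=1/100$, and suppose $B>\beta$. With probability at least $0.9$, a uniform $W$ satisfies
\[
\min_{Q,L,R}\|XW-X(Q+LR)\|_F^2\le Cr^2N'\|X-X_r\|_F^2\,(B/\beta)^{-2\kappa}.
\]
\end{corollary}

\begin{proof}
Undo the transposition if one was made. In either case $Z=\Lambda+\eta M\Omega$, where $\Omega$ has independent Gaussian entries of variance $1/(2\pi)$ and is independent of the rank-$r$ matrix $\Lambda$. Before conditioning on $\mathcal R$, we may represent $\mathrm{col}(\Lambda)$ as $\mathrm{col}(L)$ for a standard Gaussian $L\in\R^{N\times r}$.

We use the range finder argument of \cite{hmt}. Let $V_r$ contain the top right singular vectors of $X$. Since $X_r(I-L(V_r^\top L)^{-1}V_r^\top)=0$,
\[
\|P_{(XL)^\perp}X\|_F\le\|X-X_r\|_F+\|(X-X_r)L\|_F\,\|(V_r^\top L)^{-1}\|_\op .
\]
The inverse of a standard Gaussian $r\times r$ matrix has norm $O(\sqrt r)$ with probability $0.995$ \cite{edelman}. By Markov's inequality, the right side is thus $O(r\|X-X_r\|_F)$ with probability $0.99$, and with probability $0.98$ after conditioning. The mean over $\Omega$ of $\min_R\|X(Z-LR)\|_F^2$ is at most $\eta^2M^2N'\|P_{(XL)^\perp}X\|_F^2$. So with probability $0.97$,
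\[
\min_{\rank\Lambda'\le r}\|X(Z-\Lambda')\|_F^2\le Cr^2\eta^2M^2N'\|X-X_r\|_F^2 .
\]
Add this condition to the definition of $\mathcal Z$, and conclude as before using $\delta M\le1$.
\end{proof}

The classes in \cite{zs,szz} also allow the grid step to be optimized. This one extra parameter can be used fully as well. The proof is in Appendix \ref{sec:proofs}.

\begin{theorem}[Optimal Error with Free Scaling]\label{thm:scale}
Fix $N,N',r$ with $r(N+N'-r)+1\le NN'/2$. For almost every $W\in\R^{N\times N'}$,
\[
\Err^{\mathrm{sc}}_B(W)=B^{-\ksc+o(1)}\qquad(B\to\infty).
\]
\end{theorem}

In this range, the effective bit-width defined in \cite{szz} for additive low-rank correction is therefore attained by almost every matrix.

\section{Radix Compensation and the Worst Case}\label{sec:worst}

The proof of Theorem \ref{thm:main} is not constructive and excludes some matrices. We now give an algorithm that works for every $W$. It computes extra binary digits for the last $N-r$ rows and stores them in the first $r$ rows of $Q$. We again assume $N\le N'$.

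\begin{algorithm}[ht]
\caption{Radix Compensation}\label{alg:radix}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W$ with $\|W\|_\infty\le1$, rank $r$, and $B\ge4$
\STATE $m=\lfloor\log_2(B/2)\rfloor$, \quad $t=\lfloor rm/(N-r)\rfloor$
\STATE $A_{ij}=\{2^{(j-1)m-it}\}$ for $i\le N-r$, $j\le r$, \quad $L=\begin{bmatrix}I_r\\A\end{bmatrix}$
\FOR{each column $(x,y)\in\R^r\times\R^{N-r}$ of $W/\delta$, in parallel}
\STATE $p=\lfloor2^t\{y-A\{x\}\}\rfloor$
\STATE Find $z\in\{0,\dots,2^m-1\}^r$ with $\sum_jz_j2^{(j-1)m}=\sum_ip_i2^{(i-1)t}$
\STATE Set the corresponding column of $R$ to $\delta(\{x\}+z)$
\ENDFOR
\STATE \textbf{return} $L$, $R$, and the entrywise rounding $Q$ of $W-LR$ to $\delta\Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Worst-case Error]\label{thm:worst}
For $B\ge4$, Algorithm \ref{alg:radix} returns $Q\in\A_B^{N\times N'}$ with $\|W-Q-LR\|_\infty\le(B/4)^{-\kappa_0}$, in time polynomial in $D$ and $\log B$. Moreover,
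\[
(5B\sqrt n)^{-\kappa_0}\le\sup_{\|W\|_\infty\le1}\Err_B(W)\le(B/4)^{-\kappa_0}.
\]
\end{theorem}

The lower bound rests on the next lemma, which we state in the robust form needed in Section \ref{sec:barrier}. Let $J=[I_n\ \cdots\ I_n\ 0]\in\R^{N\times N'}$ contain $\lfloor N'/n\rfloor$ copies of the identity.

\begin{lemma}[Parity Obstruction]\label{lem:parity}
Suppose $Z-F-J/2$ is integral, where $\rank F\le k$ and $s:=n-r-k\ge1$. If $\|Z\|_\infty\le H$ and $\|Z-F\|_\op\le P$ with $H,P\ge1$, then
\[
\dist_r(Z)\ge\sqrt{D/2}\;H\,P^{-k/s}\,(3H\sqrt n)^{-n/s}.
\]
\end{lemma}

\begin{proof}
Restrict $Z$ and $F$ to one of the identity blocks, and write $\dist_r(Z)=\epsilon Hn$ there. The integer matrix $2(Z-F)$ is congruent to $I_n$ modulo $2$, so its determinant is odd. Weyl's inequality gives $\sigma_{i+k}(Z-F)\le\sigma_i(Z)$. We apply the AM--GM inequality to the first $r$ and to the next $s$ squared singular values of $Z$:
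\[
2^{-n}\le|\det(Z-F)|\le P^k\Bigl(\frac{Hn}{\sqrt r}\Bigr)^r\Bigl(\frac{\epsilon Hn}{\sqrt s}\Bigr)^s\le P^k\epsilon^s(H\sqrt n)^ne^{n/e}.
\]
The last step uses $(n/x)^x\le e^{n/e}$. Since $2e^{1/e}<3$, we get $\epsilon\ge P^{-k/s}(3H\sqrt n)^{-n/s}$. Finally, $\dist_r^2$ of the whole matrix is at least the sum over the blocks, and there are at least $N'/(2n)$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
The digits $z_j$ exist because $(N-r)t\le rm$. Modulo one,
\[
(Az)_i\equiv2^{-it}\sum_kp_k2^{(k-1)t}\equiv\sum_{k\le i}p_k2^{(k-1-i)t}\in\bigl[p_i2^{-t},(p_i+1)2^{-t}\bigr).
\]
The $i$th entry of $\{y-A\{x\}\}$ lies in the same interval. So each entry of $y-A(\{x\}+z)$ is within $2^{-t}$ of an integer, while $x-\{x\}-z$ is integral. Since $2^m>B/4$, the error is at most
\[
\delta2^{-t}\le(4/B)\,2^{-rm/(N-r)}\le(B/4)^{-\kappa_0}.
\]
The nonzero entries in a row of $A$ are distinct negative powers of two, so they sum to less than one. Hence $\|LR\|_\infty\le\delta2^m\le1$, and $Q$ has entries in $\A_B$.

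For the lower bound, take $W=\delta J/2$. For any $Q$, apply Lemma \ref{lem:parity} to $Z=(W-Q)/\delta$ with $F=0$, $k=0$ and $H=3B/2$.
\end{proof}

\section{The Computational Barrier}\label{sec:barrier}

The matrix $\delta J/2$ is very atypical. However, it can be disguised by adding a noisy matrix of rank about $\sqrt n$ modulo $\delta$. Under LWE the result looks uniform, while Lemma \ref{lem:parity} shows that the obstruction survives.

\subsection{Near Optimality of Radix Compensation}

Here \emph{efficient} means computable by randomized circuits of polynomial size, which read polynomially many bits of each real input. A quantity is \emph{negligible} if it decays faster than every inverse polynomial.

\begin{assumption}[LWE with Polynomial Modulus]\label{ass:lwe}
For every constant $a>0$ there are a modulus $q(k)$ with $k^a\le q\le k^{O(1)}$ and a distribution $\chi_k$ on the integers in $[-qk^{-a},qk^{-a}]$ with the following property. Let $N,N'\le k^{O(1)}$, let $A\in\Z_q^{N\times k}$ and $S\in\Z_q^{k\times N'}$ be uniform, and let $E$ have independent entries with law $\chi_k$. Then no efficient algorithm distinguishes $AS+E\bmod q$ from a uniform matrix with non-negligible advantage.
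\end{assumption}

This follows from the usual decision form of LWE, by a hybrid argument over the columns and by truncating a negligible tail of the noise. Regev \cite{regev} derived that form from the worst-case quantum hardness of approximating the shortest independent vectors problem (SIVP) within polynomial factors.

\begin{theorem}[Hardness for Random Weights]\label{thm:hard}
Suppose Assumption \ref{ass:lwe} holds, and fix $\tau>1$. Let $n\to\infty$ with $n',B\le n^\tau$ and $r\le(1-1/\tau)n$. Given a uniform $W$, say that an algorithm succeeds if it finds $Q$ with
\[
\dist_r(W-Q)\le\theta\sqrt D,\qquad\theta=(12B\sqrt n)^{-\kappa_0}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $Q$ must lie in $\A_B^{N\times N'}$, every efficient algorithm has negligible success probability.
\item If the algorithm may output any step $\delta'\ge1/B$ and any $Q\in\delta'\Z^{N\times N'}$ with $\|Q\|_\infty\le2$, its success probability exceeds $D/B$ by at most a negligible amount.
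\end{enumerate}
\end{theorem}

\begin{remark}
Algorithm \ref{alg:radix} reaches the error $\theta$ with $\frac12\log_2n+O(1)$ extra bits per weight. The optimum can be far smaller. For $N=N'=2r$, a decomposition with error $B^{-4}(\log n)^{O(1)}$ exists with high probability, but no efficient algorithm finds one with error $B^{-2}/(144n)$. By \eqref{eq:layer}, a polynomial gap persists for all calibration matrices with polynomially bounded condition number, once $B$ is a large enough power of $n$.
\end{remark}

\begin{proof}
Assume $N\le N'$, and consider an efficient algorithm with success probability $p$. By halving its step, we may assume $\delta'\in[1/B,2/B]$. Its output is then $Q=\delta'K$ with $K$ integral and $\|K\|_\infty\le2B$. In case (i) let $\mathcal D=\{2/B\}$. In case (ii) let $\mathcal D$ be a rational $\theta/(4B)$-net of $[1/B,2/B]$ of size $O(1/\theta)$. Note that $\theta\ge n^{-O(1)}$. Put $k=\lceil\sqrt n\rceil$, and choose the constant $a$ so that $2k^{-a}\le\theta/2$.

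Given $Y\in\Z_q^{N\times N'}$, our distinguisher draws $\delta_0$ uniformly from $\mathcal D$ and $E'$ uniformly from $[0,1)^{N\times N'}$. Let $\mathcal I=[-1,-1+\delta_0\lfloor2/\delta_0\rfloor)$. It draws $W$ uniformly among the matrices with entries in $\mathcal I$ such that
\[
W/\delta_0\equiv(Y+E')/q+J/2\pmod1 .
\]
It then runs the algorithm on $W$, and rejects if the output is not of the required form. Otherwise it estimates $\dist_r(W-\delta_0K)/\sqrt D$ by a singular value computation, accepting if this is at most $3\theta/2$ and rejecting if it exceeds $2\theta$. Polynomially many bits of precision simulate these steps up to a negligible error.

Suppose $Y$ is uniform. Then, given $\delta_0$, the matrix $W$ is uniform on $\mathcal I^{N\times N'}$. In case (i) we have $\mathcal I=[-1,1)$, so the distinguisher accepts with probability at least $p$. In case (ii) it accepts whenever the algorithm succeeds and $|\delta'-\delta_0|\le\theta/(4B)$. The density of $W$ is at least $2^{-D}$ on $[-1,1-2/B]^{N\times N'}$, which omits at most a fraction $D/B$ of the cube. So the acceptance probability is at least $(p-D/B)/|\mathcal D|$.

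Suppose instead that $Y=AS+E\bmod q$, with $A,S$ represented by integers in $[0,q)$. Set
\[
Z=W/\delta_0-K-(E+E')/q,\qquad F=AS/q .
\]
Lemma \ref{lem:parity} applies with $H=4B$ and $P=n^{O(1)}$. Both $k/s$ and $n/s-\kappa_0$ are $O(n^{-1/2})$, and $\delta_0H\ge4$. Therefore
\[
\delta_0\dist_r(Z)\ge(2\sqrt2-o(1))\,\theta\sqrt D .
\]
Since $\delta_0\le1$ and $\|(E+E')/q\|_\infty\le\theta/2$, it follows that $\dist_r(W-\delta_0K)>2\theta\sqrt D$ for large $n$. So the distinguisher always rejects. By Assumption \ref{ass:lwe}, its acceptance probability for uniform $Y$ is negligible, which proves both claims.
\end{proof}

\subsection{Crossing the Barrier by Lattice Reduction}

Call a basis of a rank-$m$ lattice \emph{$\gamma$-short} if its vectors have length at most $\gamma\lambda_m$, where $\lambda_m$ is the last successive minimum.

\begin{theorem}\label{thm:lattice}
There is a randomized algorithm that requests one $\gamma$-short basis in dimension $N+N'$ and otherwise runs in time polynomial in $D$ and $\log B$, with the following guarantee. For uniform $W$, with probability at least $1/2$, it returns $Q\in\A_B^{N\times N'}$ and rank-$r$ factors $L,R$ such that
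\[
\|W-Q-LR\|_\infty\le(\gamma n'\log_2B)^{C}\,B^{-(1+r/N+r/N')}.
\]
\end{theorem}

The proof, in Appendix \ref{sec:proofs}, approximates $W/\delta$ by a quotient $K_2K_1^{-1}$ of integer matrices that has rank one modulo one.

\begin{remark}
The LLL algorithm \cite{lll} gives $\gamma=2^{(N+N')/2}$. So in fixed dimensions the exponent $1+r/N+r/N'$ is reached unconditionally, in time polynomial in the bit-width. This is consistent with Theorem \ref{thm:hard}, where $B$ is polynomial in $n$.

An approximate SIVP solution can be converted to a basis at the cost of a polynomial factor \cite[Lemma 7.1]{mg}. For square layers with $r=\lfloor\alpha n\rfloor$ and $0<\alpha<1/2$, we have $1+2\alpha>1/(1-\alpha)$. An efficient polynomial-factor SIVP algorithm would therefore violate the conclusion of Theorem \ref{thm:hard} when $B$ is a large power of $n$.
\end{remark}

\section{Conclusions and Future Work}

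On a fixed grid, a rank-$r$ correction multiplies the value of each stored bit by $\kappa$ for typical matrices and by $\kappa_0$ in the worst case. Under LWE, efficient algorithms with alphabets of polynomial size obtain only $\kappa_0$. The effective bit-width suggested by parameter counting is thus correct as a statement about existence, but it overstates what can be computed.

These results concern exponents. When $r\log B\lesssim n$ and $r\le n/2$, as in common deployments, $B^{-1}$, $B^{-\kappa_0}$ and $B^{-\kappa}$ agree up to constants. This is consistent with the near optimality shown in \cite{zs}, and finding the sharp constants in that regime remains open. We also leave open the worst-case exponent under free scaling, Theorem \ref{thm:scale} for $\ksc>2$, and the extension to per-channel and group scales.

\begin{thebibliography}{99}\small
\bibitem{ban} W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 1993.
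\bibitem{cg} E. Chou and C. S. G\"unt\"urk. Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. \emph{Constr. Approx.} 44, 2016.
\bibitem{qlora} T. Dettmers, A. Pagnoni, A. Holtzman, and L. Zettlemoyer. QLoRA: Efficient finetuning of quantized LLMs. \emph{NeurIPS}, 2023.
\bibitem{egv} W. Eberly, M. Giesbrecht, and G. Villard. On computing the determinant and Smith form of an integer matrix. \emph{FOCS}, 2000.
\bibitem{edelman} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9, 1988.
\bibitem{emm} A. Eskin, G. Margulis, and S. Mozes. Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. \emph{Ann. of Math.} 147, 1998.
\bibitem{gptq} E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323.
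\bibitem{ft} H. Furstenberg and I. Tzkoni. Spherical functions and integral geometry. \emph{Israel J. Math.} 10, 1971.
\bibitem{gao} S. Gao. Arithmetic matrix approximation and rank-constrained lifts. arXiv:2612.36054.
\bibitem{gky} A. Ghosh, D. Kelmer, and S. Yu. Effective density for inhomogeneous quadratic forms II: fixed forms and generic shifts. arXiv:2001.10990.
\bibitem{gkpv} S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. \emph{ICS}, 2010.
\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53, 2011.
\bibitem{hk} B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik} 14, 1966.
\bibitem{lll} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
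\bibitem{loftq} Y. Li et al. LoftQ: LoRA-fine-tuning-aware quantization for large language models. \emph{ICLR}, 2024.
\bibitem{watersic} E. Lifar, S. Savkin, O. Ordentlich, and Y. Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956.
\bibitem{mg} D. Micciancio and S. Goldwasser. \emph{Complexity of Lattice Problems}. Kluwer, 2002.
\bibitem{mp} D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. \emph{EUROCRYPT}, 2012.
\bibitem{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56, 2009.
\bibitem{rsd} O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Ann. of Math.} 199, 2024.
\bibitem{szz} R. Saab, H. Zhang, and S. Zhang. Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837.
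\bibitem{caldera} R. Saha, N. Sagan, V. Srivastava, A. Goldsmith, and M. Pilanci. Compressing large language models using low rank and low precision decomposition. \emph{NeurIPS}, 2024.
\bibitem{schmidt} W. M. Schmidt. Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height. \emph{Duke Math. J.} 35, 1968.
\bibitem{sw} R. Schneider and W. Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem{szarek} S. Szarek. Metric entropy of homogeneous spaces. \emph{Banach Center Publ.} 43, 1998.
\bibitem{vv} N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. \emph{STOC}, 2025.
\bibitem{wyner} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{yc} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
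\bibitem{zs} S. Zhang and R. Saab. GPTQ-intrinsic LoRA: A near-optimal algorithm for low-precision quantization with low-rank adaptation. arXiv:2606.01412.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:dense}}

\begin{proof}
Identity \eqref{eq:ft} is from \cite{ft}; here is a short derivation. The Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{sw} states that, for a constant $b_{N,j}$,
\[
\int_{\R^{N\times j}}\phi(Y)\,dY=b_{N,j}\,\E_V\int_{\R^{j\times j}}\phi(VT)\,|\det T|^{N-j}\,dT .
\]
Take $\phi(Y)=e^{-\pi\tr(Y^\top SY)}$. The left side is $\det(S)^{-j/2}$. Substituting $T=(V^\top SV)^{-1/2}T'$ shows that the right side is a constant times $\E\det(V^\top SV)^{-N/2}$. The case $S=I$ shows that the constant is one.

Next we prove a uniform upper bound for the count studied in \cite{schmidt}:
\begin{equation}\label{eq:count}
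\#\{\text{sublattices }\Gamma\subseteq\Z^N:\ \rank\Gamma=j,\ \det\Gamma\le H\}\le6^{Nj}H^N .
\end{equation}
The set is empty for $H<1$, so let $H\ge1$. By Hermite normal form, and summing over $d_j$ first, the number of sublattices of $\Z^j$ of index at most $H$ is
\[
\sum_{d_1\cdots d_j\le H}\ \prod_{i=1}^jd_i^{\,i-1}\le H^j\prod_{i=1}^{j-1}\sum_{d\ge1}d^{\,i-1-j}\le2^jH^j .
\]
Let $K$ be a basis matrix of $\Gamma$, and choose a set $\mathcal I$ of $j$ rows maximizing $\nu=|\det K_{\mathcal I}|$. By the Cauchy--Binet formula, $\nu\le H$. The lattice $\Gamma_0=K_{\mathcal I}\Z^j$ has index $\nu$ in $\Z^j$, and $\Gamma=KK_{\mathcal I}^{-1}\Gamma_0$. The rows of $KK_{\mathcal I}^{-1}$ indexed by $\mathcal I$ form the identity. Each other row lies in the dual lattice $\Gamma_0^*$, and by Cramer's rule it lies in $[-1,1]^j$. Since $\Gamma_0^*$ is a union of $\nu$ cosets of $\Z^j$, there are at most $3^jH$ choices for each such row. The total count is at most $\binom Nj2^jH^j(3^jH)^{N-j}\le6^{Nj}H^N$, proving \eqref{eq:count}.

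Finally, let $V$ be independent of $S$, and put $\zeta=\det(V^\top SV)^{1/2}$. By orthogonal invariance, $\det(S^{1/2}\Gamma)$ has the law of $\zeta\det\Gamma$ for each $\Gamma$ of rank $j$. Hence
\[
\Pp(\Delta_j(S)\le x)\le\sum_\Gamma\Pp(\det\Gamma\le x/\zeta)\le6^{Nj}x^N\,\E\zeta^{-N},
\]
and \eqref{eq:ft} gives \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:theta}}

\begin{proof}
Write $\vartheta_t(\mathcal L)=\sum_{x\in\mathcal L}e^{-\pi t^2\|x\|^2}$ and $t_0=10(\log_2N+2)$. The reverse Minkowski theorem \cite{rsd} states that $\vartheta_{t_0}(\mathcal L)\le3/2$ if $\mathcal L$ has rank at most $N$ and all its sublattices have determinant at least one. The nonzero vectors of such a lattice have length at least one. So for $t^2=t_0^2+a=v/2$ it satisfies
\begin{equation}\label{eq:rm}
\vartheta_t(\mathcal L)\le1+\tfrac12e^{-\pi a}.
\end{equation}

Now let $\mathcal L=t^{-1}S^{1/2}\Z^N$, so that $\Theta(S)=\vartheta_t(\mathcal L)$. Let $\mathcal M$ be a sublattice of smallest determinant, where the zero lattice has determinant one. If $\mathcal M=\{0\}$, then \eqref{eq:rm} finishes the proof. Otherwise $\mathcal M$ is primitive of some rank $j\ge1$, and $\det\mathcal M=t^{-j}\Delta_j(S)$.

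Let $\mathcal L'$ be the projection of $\mathcal L$ onto $\mathcal M^\perp$. Each sublattice of $\mathcal L'$ has determinant $\det\mathcal M'/\det\mathcal M\ge1$, where $\mathcal M'$ is its preimage. Each primitive sublattice $\mathcal K$ of $\mathcal M^*$ has determinant $\det(\mathcal M\cap\mathcal K^\perp)/\det\mathcal M\ge1$. So \eqref{eq:rm} applies to both $\mathcal L'$ and $\mathcal M^*$.

By Poisson summation, translating $\mathcal M$ within its span cannot increase $\vartheta_t$. Summing over the cosets of $\mathcal M$ gives $\vartheta_t(\mathcal L)\le\vartheta_t(\mathcal L')\vartheta_t(\mathcal M)$. By Poisson summation again,
\[
\vartheta_t(\mathcal M)\le\vartheta_{1/t}(\mathcal M)=\frac{t^j\,\vartheta_t(\mathcal M^*)}{\det\mathcal M}\le\frac32\cdot\frac{t^{2j}}{\Delta_j(S)}\le\frac{v^j}{\Delta_j(S)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:scale}}

\begin{proof}
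Implied constants here may depend on the dimensions. We assume $N\le N'$. The hypothesis says that $\ksc\le2$.

\emph{Lower bound.} This is the volume argument of \cite{szz}. For each $K$, the set $\{sK+\Lambda:s\in\R,\ \rank\Lambda\le r\}$ is semialgebraic of dimension at most $D-c+1$. By quantifier elimination, the number and degrees of its defining polynomials are bounded independently of $K$. Within a fixed ball, such a set is covered by $O(\eta^{-(D-c+1)})$ balls of radius $\eta\le1$ \cite[Chapter 5]{yc}. So in any fixed ball, the matrices with $\Err_B^{\mathrm{sc}}(W)<\eta$ have volume $O(B^D\eta^{c-1})$. Take $B=2^b$ and $\eta=B^{-\ksc}b^{-2}$, and use the Borel--Cantelli lemma and monotonicity in $B$.

\emph{Upper bound.} Fix $1<\alpha<\ksc$. Let $M$ be a large power of two, and set $\eta=M^{-\alpha}$ and $T=M^{\alpha-1}\log M$. We write $\lessapprox$ for an inequality up to a factor $(\log M)^{O(1)}$, and ``negligible'' refers to $M\to\infty$. Let $\mathcal R$ be the set of frames that are $(\eta',\log M)$-regular for every $\eta'\in\{1,\frac12,\frac14,\dots,M^{-2}\}$. By \eqref{eq:regular}, it has probability at least $1/2$. Define $f$ and $F=F_{M,\eta}$ using this set.

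Let $W$ have density $e^{-\pi\|W\|_F^2}$, and let $t,t_1,t_2$ be independent and uniform on $[M,2M]$. Put $\Phi(W)=\E_tf(tW)$. Expanding $f$ in its Fourier series,
\[
\E(\Phi(W)-1)^2=\sum_{K_1,K_2\ne0}F(K_1)F(K_2)\,\E e^{-\pi\|t_1K_1-t_2K_2\|_F^2}.
\]
Since $0\le F(K)\le e^{-\pi\eta^2M^2\|K\|_F^2}$, the terms with some $\|K_i\|_F>T$ have a negligible sum. Among the other terms, if the integer matrices $K_1,K_2$ are not parallel, then $K_1$ has distance at least $1/T$ from the line $\R K_2$. Thus $\|t_1K_1-t_2K_2\|_F\ge M/T$, and these terms have a negligible sum because $\alpha<2$.

The remaining terms have $K_i=m_iK$, with $K$ primitive and $m_i$ nonzero integers. Integrating over $t_1$ or over $t_2$ bounds the expectation by $1/(M\|K\|_F\max_i|m_i|)$. Using $2F(K_1)F(K_2)\le F(K_1)^2+F(K_2)^2$ and summing a harmonic series, their total is
\[
\lessapprox\frac1M\sum_{\substack{m\ge1,\ K\ne0\\ m\|K\|_F\le T}}\frac{F(mK)^2}{\|K\|_F}.
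\]
Split this sum into $O(\log^2M)$ blocks $\mu\le m<2\mu$, $s\le\|K\|_F<2s$, where $\mu,s\ge1$ are powers of two and $\mu s\le T$. For one block, put $M'=\mu M$ and $\eta'=1/(\mu sM)\ge M^{-2}$, and let $G'_U$ be the matrix with these parameters. Then
\[
m^2\tr(K^\top G_UK)\ge M'^2\|U^\top K\|_F^2\ge\tr(K^\top G_U'K)-4,
\]
so $F(mK)\le e^{4\pi}F_{M',\eta'}(K)$. By Proposition \ref{prop:second} with $a=0$, the block contributes
\[
\lessapprox\frac{\mu}{Ms}\bigl(1+M'^{-D}\eta'^{-c}\bigr)
=\frac{\mu}{Ms}+\mu^{2-D}M^{-D}\eta'^{\,1-c}
\le\frac TM+M^{-D}(MT)^{c-1}.
\]
Both terms decay like a power of $M$, since $\alpha<2$ and $\alpha(c-1)<D$. Hence $\E(\Phi(W)-1)^2=O(M^{-\epsilon})$ for some $\epsilon>0$.

Let $\mathcal T$ be the image modulo one of $\{Z:\|Z\|_\infty\le M\log M,\ \dist_r(Z)\le\eta M\log M\}$. The integral of $f$ outside $\mathcal T$ is negligible, and the density of $tW$ modulo one is at most $2$. So $\Phi_0(W)=\E_t(f\mathbf 1_{\mathcal T^c})(tW)$ has negligible mean. Except with probability $O(M^{-\epsilon})$ we therefore have $\Phi(W)>1/2>\Phi_0(W)$, and then $tW$ lies in $\mathcal T$ modulo one for some $t\in[M,2M]$. This gives an integer matrix $K$ with
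\[
\|K\|_\infty\le2M\|W\|_\infty+M\log M,\qquad\dist_r(W-K/t)\le M^{-\alpha}\log M .
\]
By the Borel--Cantelli lemma, for almost every $W$ this holds for all large powers of two $M$. Thus $\Err_B^{\mathrm{sc}}(W)\le B^{-\alpha+o(1)}$. Let $\alpha$ increase to $\ksc$ along a sequence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lattice}}

\begin{proof}
This time we transpose so that $N\ge N'$. Set
\[
m=N+N',\qquad s=\lceil C_1N'\log_2B\rceil,\qquad M=\Bigl\lfloor\frac B{2r}\Bigr\rfloor,\qquad
T=\Bigl\lfloor\Bigl(\frac{M^{r/N'}}{50\gamma m^3s}\Bigr)^{m/N}\Bigr\rfloor .
\]
Since $m/N\le2$ and $rm/D=r/N+r/N'\le2$, we have
\[
T+1\ge(\gamma n'\log_2B)^{-O(1)}B^{r/N+r/N'}.
\]
It suffices to achieve entrywise error $O(\delta/(T+1))$. Rounding to the nearest grid point does this if $T=0$, so assume $T\ge1$.

\emph{Step 1: a short basis.} Round $W/\delta$ to a matrix $Y$ with entries in $(NT)^{-1}\Z$, and let
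\[
\mathcal L=\{(x,T(Yx-y)):x\in\Z^{N'},\ y\in\Z^N\}.
\]
Its dual consists of the vectors $(x-Y^\top y,\,y/T)$ with $x,y$ integral. Put $\rho=T^{-N/m}/10$. A nonzero dual vector of length at most $\rho$ has $0<\|y\|_\infty\le T\rho$, and every entry of $(W/\delta)^\top y$ is then within $3\rho/2$ of an integer. There are at most $(3T\rho)^N$ such $y$, and for each one this event has probability $(3\rho)^{N'}$. So except with probability $0.3^m<0.01$, no such vector exists. The transference inequality $\lambda_m(\mathcal L)\lambda_1(\mathcal L^*)\le m$ \cite{ban} then shows that a $\gamma$-short basis $b_1,\dots,b_m$ has lengths at most $\gamma m/\rho$.

\emph{Step 2: a matrix denominator.} Let $p=\lceil2\gamma m^3s/\rho\rceil$. By the choice of $T$,
\[
(2p)^{N'}\le M^r\le B^{N'}.
\]
For $j=1,\dots,N'$, expand $(pe_j,0)$ in the basis, round the coefficients down, and add independent uniform $c_1,\dots,c_m\in\{0,\dots,s-1\}$ to them. The resulting lattice vector $(x_j,T(Yx_j-y_j))$ is within $p/(2m)$ of $(pe_j,0)$.

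We claim that for $j<N'$, if $x_1,\dots,x_{j-1}$ extends to a basis of $\Z^{N'}$, then so does $x_1,\dots,x_j$ with probability at least $1/2$. Work in the free group $\Z^{N'}/\langle x_1,\dots,x_{j-1}\rangle$, which has rank at least two. It is generated by the classes $\bar b_i$ of the first blocks $b_i'\in\Z^{N'}$ of the $b_i$. We must bound the probability that some prime $q$ divides the class $\bar x$ of $x_j$.

For each $q$, two of the $\bar b_i$ are independent modulo $q$, so
\begin{equation}\label{eq:prime}
\Pp(q\mid\bar x)\le(1/q+1/s)^2 .
\end{equation}
The primes $q\le s$ therefore contribute at most $0.46+O(s^{-1}\log s)$. For the primes $q>s$, relabel so that $\bar b_1,\bar b_2$ are linearly independent, and consider two cases.
\begin{itemize}[leftmargin=*]
\item A prime dividing $\bar b_1$ divides $\omega=x_1\wedge\dots\wedge x_{j-1}\wedge b_1'$, a nonzero integer vector of length at most $B^{N'}$. There are at most $N'\log_2B$ such primes, and by \eqref{eq:prime} each contributes at most $4/s^2$.
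\item Any prime dividing $\bar x$ divides $\omega\wedge x_j$. This vector does not depend on $c_1$, has length at most $B^{N'}$, and vanishes with probability at most $1/s$ over $c_2$. Condition on $c_2,\dots,c_m$, and suppose it is nonzero. Then there are at most $N'\log_2B$ candidate primes. Each candidate $q>s$ that does not divide $\bar b_1$ divides $\bar x$ for at most one value of $c_1$.
\end{itemize}
The total is $0.46+O((\log s+N'\log B)/s)$, which is at most $1/2$ for large $C_1$. This proves the claim. The property can be tested by a Smith normal form computation, so we resample each $x_j$ up to $m$ times. All these steps succeed except with probability $N'2^{-m}\le1/8$.

Let $K_1$ and $K_2$ have columns $x_j$ and $y_j$. Both $K_1-pI$ and $T(YK_1-K_2)$ have operator norm at most $p/2$. Hence $K_1$ is invertible, and
\[
\|Y-K_2K_1^{-1}\|_\op\le1/T,\qquad|\det K_1|\le(2p)^{N'}\le M^r .
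\]

\emph{Step 3: the low-rank factors.} Complete $x_1,\dots,x_{N'-1}$ to a basis of $\Z^{N'}$ by a vector $x_0$. Then $x_0$ generates $\Z^{N'}/K_1\Z^{N'}$, a group of order at most $M^r$. By integer linear algebra we find integers $0\le z_j<M^r$ with $e_j-z_jx_0\in K_1\Z^{N'}$. With $w=K_2K_1^{-1}x_0$, the $j$th column of $K_2K_1^{-1}$ is congruent to $z_jw$ modulo one.

Write $z_j=\sum_{i=1}^rz_{ij}M^{i-1}$ in base $M$. Let $L$ have columns $\{M^{i-1}w\}$, and let $R=\delta(z_{ij})$. Then
\[
LR/\delta\equiv K_2K_1^{-1}\pmod1,\qquad\|LR\|_\infty\le\delta rM\le1 .
\]
Rounding $W-LR$ to $\delta\Z$ therefore gives $Q\in\A_B^{N\times N'}$ with $\|W-Q-LR\|_\infty\le2\delta/T$.
\end{proof}

\end{document}
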